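\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sv}{\langle\sigma v\rangle}
\newcommand{\Prad}{P_{\mathrm{rad}}}
\newcommand{\nl}{\underline{n}}
\newcommand{\nh}{\overline{n}}
\DeclareMathOperator{\av}{av}

\title{Model-free burn control near ignition and the steady-state heating threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much heating is needed to keep the energy of a burning plasma in a prescribed funnel, and must the plasma be known to achieve this? We study the zero-dimensional burn model with helium ash and a lagged confinement time, under a concavity assumption on the reactivity and two inequalities on the constants. Let $p_*$ be the least heating power of a steady state at the target energy, above a minimal density. We give a model-free output feedback with nonnegative inputs which keeps the energy in the funnel for all bounded disturbances, with no compatibility assumption. For small disturbances it also brings the heating asymptotically down to any prescribed level $p>p_*$. These global results impose no upper limits on inputs or density; such limits are met for suitably prepared starts. Conversely, below an explicit power level, no time-dependent input does better than $p_*$ as the funnel becomes narrow. In particular, arbitrarily little heating suffices for arbitrarily narrow funnels exactly when an ignited steady state exists. For wide bands we prove that Lawson's criterion remains necessary if the lag is short, and show by an example that a lag can defeat it.
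\end{abstract}

\section{Introduction}

A fusion reactor should run with little auxiliary heating, but the heating is also its main means of regulating the burn. As the heating is reduced, so is the room to answer a thermal excursion by turning it down. This paper asks how far the reduction can go, both for a controller that does not know the plasma and for an arbitrary input.

\subsection{Plant}

We use the tokamak model of Berger \cite{Ber26}, which adds a lag in the energy confinement time to the balance equations of \cite{SchKrsTyn03}. The inputs are the heating power $P\ge0$ and the fuelling rate $S\ge0$. The stored energy $E$ and the electron density $n$ are measured. The ash density, the neutral density and the confinement time are not. A steady state with $P=0$ is called \emph{ignited}. The condition for its existence is Lawson's criterion \cite{Law57}, corrected for helium ash in \cite{Rei90}.

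\subsection{Control objectives}

Given an energy $\bar E$, a funnel boundary $\psi$, a density floor $n_{\min}$ and a power level $p>0$, we require
\[
|E(t)-\bar E|<\psi(t)\ \text{ and }\ n(t)>n_{\min}\ \text{ for all }t\ge0,\qquad \limsup_{t\to\infty}P(t)\le p .
\]
No density reference is given, since the densities at which the level $p$ suffices depend on the unknown plant.

\subsection{Related work}

Funnel control \cite{IlcRyaSan02} was applied to this plant in \cite{Ber26}. That design meets amplitude and rate limits by correcting the references, after \cite{FotRov24}. Its guarantee assumes that the corrections stay below given bounds, and the sufficient conditions offered for this assumption fail on the ITER benchmark considered there. It also needs a positive nominal heating power, which excludes ignition. Other input-constrained designs assume enough control authority \cite{DonGuoBer26,HopIlcRya10} or relax the error bounds during saturation \cite{Ber24,TraBec26}. For a scalar second-order system, \cite{DonGuoBer26} compares the least input the plant needs with the larger level certified for a feedback. Derivative-free funnel control for higher relative degree, with unconstrained inputs, is treated in \cite{SchBer26}.

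Model-based burn controllers handle excess self-heating by injecting impurities \cite{SchKrsTyn03} or by changing the isotope mixture \cite{BoySch15}. Stabilisation through the fuelling rate was studied in \cite{HuiBamMil94}. Mitarai et al.\ \cite{Mit10} show in simulations that a dense, thermally unstable ignited state can be held by adding fuel when the fusion power rises. We use the same physical mechanism.

Three further ideas are borrowed. A feed that assists a saturated thermal actuator appears in the control of chemical reactors \cite{IlcThuTow04}. A slow input that unloads a fast one is known as mid-ranging \cite{AllIsa98}. A search driven by a monotone gain goes back to \cite{Mar85,Nus83}.

Lawson's criterion concerns steady states, and periodic operation of a nonlinear process can outperform every steady state \cite{Col88}. We know of no earlier proof that the criterion with ash restricts time-dependent inputs, and of no model-free controller proved to approach it.

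\subsection{Contributions}

All results are under Assumption~\ref{ass:plant}. The least steady-state heating power $p_*$ and a second level $p_b>0$ are defined in \eqref{eq:pstar}.
\begin{enumerate}
\item[(I)] If the inputs are constrained only in sign, one derivative-free output feedback keeps the energy funnel and the density floor for all bounded disturbances, including pulsed particle losses. The energy reference is not corrected and the funnel is not widened (Theorem~\ref{thm:main}(i)).
\item[(II)] For every $p>p_*$ and small disturbances, the same feedback achieves $\limsup P\le p$ with bounded signals. It needs no tuning and may start anywhere inside the funnel and above the floor (Theorem~\ref{thm:main}(ii)).
\item[(III)] From a prepared start on a feasible path of steady states, and for small disturbances, it also respects amplitude, rate and upper density limits (Theorem~\ref{thm:limits}).
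\item[(IV)] For $p<\min\{p_*,p_b\}$, no input holds the undisturbed plant in a sufficiently narrow funnel with $\limsup P\le p$, whatever the confinement lag (Theorem~\ref{thm:narrow}). So for narrow funnels and levels below $p_b$, knowledge of the plant does not lower the heating threshold (Corollary~\ref{cor:iff}).
\item[(V)] For short lags, Lawson's criterion is necessary for operation without heating in any compact box of densities and energies (Theorem~\ref{thm:wide}). If neither the lag nor the funnel width is restricted, this is false (Proposition~\ref{prop:example}).
\end{enumerate}

\subsection{Nomenclature}

We write $r_\pm:=\max\{\pm r,0\}$ and $\av f:=\limsup_{t\to\infty}\frac1t\int_0^tf$. All quantities are made dimensionless by arbitrary fixed scales. Solutions are locally absolutely continuous, and differential relations hold almost everywhere. The letters $c,C$ denote positive constants which may change from line to line.

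\section{Model and structural analysis}

\subsection{Model equations}

Let $a$ be the ash density, $m$ the neutral density and $\tau$ the confinement time. In the state $x=(a,n,m,E,\tau)$ the model of \cite{Ber26} reads
\begin{equation}\label{eq:model}
\begin{aligned}
\dot a&=-\frac{a}{k_\alpha\tau}+R+d_2, &\qquad \dot E&=F+P+d_4,\\
\dot n&=\frac{\Lambda}{\tau}+2d_2+d_3, & T_c\,\dot\tau&=d_1\,q\,\tau^{\alpha_P}-\tau,\\
\dot m&=-\frac{m}{k_d\tau}+S,
\end{aligned}
\end{equation}
where
\begin{align*}
T&=\frac{2E}{3(2n-a)}, & R&=\tfrac14(n-2a)^2\sv(T), & \Prad&=A_b(n+2a)n\sqrt T,\\
\Pi&=Q_\alpha R-\Prad, & F&=\Pi-E/\tau, & q&=c_\tau n^{\alpha_n}E^{-\alpha_P},\\
\ell&=\frac{n-2a}{k_{DT}}+\frac{2a}{k_\alpha}, & \Lambda&=\frac{m}{k_d}-\ell .
\end{align*}
Thus $\Pi(a,n,E)$ is the $\alpha$ heating net of radiation. The state space is
\[
\mathcal X=\{0\le2a\le n,\ n>0,\ m\ge0,\ E>0,\ \tau>0\}.
\]
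The closure is linear in $z:=\tau^{1-\alpha_P}$:
\begin{equation}\label{eq:z}
\dot z=\kappa(d_1q-z),\qquad\kappa:=(1-\alpha_P)/T_c .
\end{equation}
We put $\tau_s(n,E):=q^{1/(1-\alpha_P)}$ and $\vartheta:=\alpha_n/(1-\alpha_P)$.

\begin{assumption}\label{ass:plant}
All constants are positive, $\alpha_n+\alpha_P<1$ and $k_\alpha\ge k_{DT}$. The reactivity $\sv$ is positive and $\mathcal C^1$ on $(0,\infty)$. Its logarithmic slope $\nu(T):=\mathrm d\ln\sv/\mathrm d\ln T$ is nonincreasing, with $2<\nu(0+)\le8$.
\end{assumption}

In particular $\vartheta<1$ and $n/k_\alpha\le\ell\le n/k_{DT}$. The values $\alpha_n=0.15$, $\alpha_P=0.64$, $k_\alpha=7$, $k_{DT}=3$ of \cite{Ber26} satisfy the two inequalities. The tabulated D--T reactivity \cite{BosHal92} has a slope which decreases from about $6$ at $1\,$keV. The assumption amounts to continuing it as a power law below that temperature, where fusion is negligible.

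\subsection{Disturbances}

The disturbances are bounded and measurable in $t$, with $\operatorname{ess\,inf}d_1>0$. We allow $d_2,d_3$ to depend also on $x$, locally Lipschitz and uniformly in $t$. We require only that $d_2\ge0$ where $a=0$ and $d_3\ge0$ where $n=2a$. This admits pulsed particle losses and, for $S\ge0$, preserves $0\le2a\le n$ and $m\ge0$. Put
\[
|d|:=\max\{\|d_1-1\|_\infty,\|d_2\|_\infty,\|d_3\|_\infty,\|d_4\|_\infty\}.
\]
The plant is \emph{undisturbed} if $|d|=0$. A constant confinement error of any size is part of the unknown $c_\tau$.

\subsection{Steady states}

\begin{lemma}\label{lem:shape}
\begin{enumerate}
\item[(i)] As functions of $a$, $R$ is nonincreasing, $\Prad$ is increasing and $\Prad/a$ is decreasing. In particular, $\Pi$ is decreasing in $a$.
\item[(ii)] $\Prad$ is increasing and convex in $n$.
\item[(iii)] For fixed $(a,E)$ and as functions of $\chi:=\ln(2n-a)$ on $n>2a$, $\ln R$ and $\ln(\tau_sR)$ are concave and $\ln\Prad$ is convex.
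\item[(iv)] If $n$ is bounded away from $0$ and $E$ lies in a compact subset of $(0,\infty)$, then $R\le C$ and $-Cn^{3/2}\le\Pi\le C-cn^{3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $2n-a\ge2(n-2a)$ and $\nu\le8$, assertion (i) follows from
\[
\partial_a\ln R=-\frac4{n-2a}+\frac{\nu}{2n-a}\le0,\qquad
a\,\partial_a\ln\Prad=\frac{2a}{n+2a}+\frac a{2(2n-a)}\le\frac23 .
\]
Put $N=2n-a\ge3a$. Up to factors which do not depend on $N$,
\[
R=(N-3a)^2\sv\big(\tfrac{2E}{3N}\big),\qquad \Prad=(N+5a)(N+a)N^{-1/2},\qquad\tau_s=(N+a)^\vartheta .
\]
The first two derivatives of $\Prad$ are positive multiples of $3N^2+6aN-5a^2$ and $N^2-2aN+5a^2$, which gives (ii). For (iii), note that $\ln\sv$ is concave in $\chi$, that $\partial_\chi^2\ln(N+\beta)=\beta N/(N+\beta)^2$, and that $\vartheta a/(N+a)^2\le6a/(N-3a)^2$. In (iv), $T$ is bounded and comparable to $1/n$, and $\sv(T)\le CT^2$ because $\nu(0+)>2$.
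\end{proof}

By (i), for each $(n,E)$ the ash balance $a=k_\alpha\tau_sR$ has exactly one solution $a_s\in(0,n/2)$. Together with $\tau=\tau_s$ and $m=k_d\ell$ it gives a steady state $x_s$ of the undisturbed plant, with inputs
\[
S_s=\ell/\tau_s>0,\qquad P_s=E/\tau_s-\Pi(a_s,n,E).
\]
All of these are continuous in $(n,E)$. The value $P_s$ may be negative, and $P_s\to\infty$ as $n\to\infty$ by (iv).

Fix $\bar E>0$ and a least operating density $\nl>0$. We omit the argument $E$ when it equals $\bar E$, and define
\begin{equation}\label{eq:pstar}
p_*:=\Big(\min_{n\ge\nl}P_s(n)\Big)_+,\qquad
p_b:=\min_{n\ge\nl}\max\big\{\bar E/\tau_s(n),\,-\Pi(0,n)\big\}>0 .
\end{equation}
Then $p_*=0$ exactly when there is an ignited steady state with energy $\bar E$ and $n\ge\nl$. A level $p<p_b$ means that wherever $p$ would cover the transport loss, the net radiation already exceeds $p$.

\begin{remark}
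For the ITER data of \cite{Ber26}, with $\nl$ at $80\%$ of the nominal density, a rough evaluation by hand gives $p_*\approx34\,$MW and $p_b\approx58\,$MW. The threshold $p_*$ reaches zero when $c_\tau$ is about $20\%$ above its nominal value, which is the edge of the uncertainty band quoted there. These figures are for orientation and are not used below.
\end{remark}

\section{Controller and main result}

\subsection{The controller}

The design data are $\bar E$, $p>0$, $0<n_{\min}<\nl$, a level $S_{\max}\in(0,\infty]$ and a function $\psi\in W^{1,\infty}(\R_{\ge0};\R)$ with $0<\inf\psi\le\sup\psi<\bar E$. Let
\[
e:=E-\bar E,\qquad g_1:=1+\frac e\psi,\qquad g_2:=1-\frac e\psi,\qquad g_3:=\frac{n-n_{\min}}{\nl-n_{\min}},
\]
and put
\[
b(g):=(g^{-3}-8)_+,\qquad\rho(k):=\nl+\ln k\,\sin^2\sqrt k\quad(k\ge1).
\]
The controller has the two states $k,\xi$ and is given by
\begin{equation}\label{eq:ctrl}
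\begin{aligned}
P&=k\,e_-+b(g_1), &\qquad \dot k&=\min\{1,(P-p)_+\},\\
S&=S_0+b(g_2)+b(g_3), & S_0&=\min\{S_{\max},\,k(w-h_-)_+\},\\
w&=(\rho(k)-n)_+,\quad h=k^2w-\xi, & \dot\xi&=k^2h+2k\dot k\,w .
\end{aligned}
\end{equation}
Both inputs are nonnegative, and $P=0$ when $e\ge0$. The barrier $b(g_i)$ vanishes for $g_i\ge\frac12$. The term $b(g_2)$ defends the upper energy bound with fuel. The signal $h$ is a filtered derivative of $w$, since
\begin{equation}\label{eq:h}
\dot h=k^2(\dot w-h).
\end{equation}
While the heating exceeds $p$, the gain $k$ grows and the density target $\rho(k)$ sweeps back and forth over an expanding range. The sweep slows down, as $\rho'(k)=O(k^{-1/2}\ln k)$.

An initial value $(x,k,\xi)(0)$ is \emph{admissible} if $x(0)\in\mathcal X$, $k(0)\ge1$ and all $g_i(0)>0$. On the set defined by these conditions the closed loop is locally Lipschitz in the state, so it has a unique maximal solution there.

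\subsection{Three preliminary lemmas}

Fix a compact set of admissible initial values and a number $D\ge2$ with $D^{-1}\le d_1\le D$ and $|d_2|,|d_3|,|d_4|\le D$. In this subsection constants depend only on these, the plant and the design data.

\begin{lemma}[Invariance]\label{lem:inv}
Every maximal solution is global and satisfies
\begin{gather}
c\le\tau\le Cn^\vartheta,\qquad \dot n\ge\frac m{k_d\tau}-Cn,\label{eq:tau}\\
b(g_2)+b(g_3)\le C,\qquad n+m\le Ck^{2/(1-\vartheta)}.\label{eq:crude}
\end{gather}
If $k$ is bounded, then all signals are bounded, $\inf g_i>0$ for $i=1,2,3$, and $\limsup_{t\to\infty}P(t)\le p$.
\end{lemma}

\begin{proof}
\emph{Step 1 (confinement time).} On the interval of existence we have $n>n_{\min}$ and $|e|<\psi$. Hence $c\le d_1q\le Cn^{\alpha_n}$, and \eqref{eq:z} gives $\tau\ge c$. Let $u:=z/(n+C_0)^{\alpha_n}$ with $C_0:=\max\{1,6D/\kappa\}$. From $\dot n\ge-n/(k_{DT}\tau)-3D$ we get
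\[
\frac{\dot u}{u}\le\kappa\Big(\frac Cu-1\Big)+\frac1{k_{DT}\tau}+\frac\kappa2 .
\]
Since $\tau^{1-\alpha_P}\ge u$, the right-hand side is negative for large $u$. So $u\le C$, and \eqref{eq:tau} follows.

\emph{Step 2 (the fuelling barriers).} Where $g_2<1$ we have $P=0$, so $\dot g_2\ge cn^{3/2}-C$ by Lemma~\ref{lem:shape}(iv). Where $g_3<1$ we have $n<\nl$ and $\dot g_3\ge-C$.

Let $g\in\{g_2,g_3\}$ reach a small value $\varepsilon$ for the first time at $t_1$. Then $n(t_1)\le C$. For $g_2$ this holds because $g_2$ cannot be increasing just before $t_1$. The bound $\dot g\ge-C$ shows that $t_1\ge\varepsilon$ and $g\le C\varepsilon$ on $I:=[t_1-\varepsilon,t_1]$. Hence $S\ge c\varepsilon^{-3}$ on $I$.

By \eqref{eq:tau}, $n\le C$ and $c\le\tau\le C$ on $I$. Therefore $m\ge c\varepsilon^{-2}$ on the second half of $I$, and \eqref{eq:tau} gives $n(t_1)\ge c/\varepsilon-C$. This is impossible for small $\varepsilon$. Thus $g_2,g_3\ge c$.

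\emph{Step 3 (global existence).} For $Y:=n+2m$ we have
\begin{equation}\label{eq:Y}
\dot Y\le-\frac{m/k_d+\ell}{\tau}+2S+3D\le-cY^{1-\vartheta}+2S+C .
\end{equation}
Since $S\le C+k\rho(k)\le Ck^2$ and $k$ is nondecreasing, \eqref{eq:crude} follows. Where $g_1<1$ we have $\psi\dot g_1\ge b(g_1)-Cn^{3/2}$. So on any interval $[0,\omega)$ on which $k$ is bounded, $g_1$ is bounded away from zero, and $h,\xi$ are bounded by \eqref{eq:h}. As $\dot k\le1$, the solution is global.

If $k$ is bounded on $\R_{\ge0}$, then these bounds are global, $P$ is Lipschitz, and $\min\{1,(P-p)_+\}$ is integrable. Barbalat's lemma gives $(P-p)_+\to0$.
\end{proof}

Let $v:=\Lambda/\tau$, so that $\dot n=v+O(|d|)$. With $c_0:=2/k_{DT}-2/k_\alpha\ge0$ we have $\ell=n/k_{DT}-c_0a$. Hence, on sets where $\tau$ is bounded,
\begin{equation}\label{eq:Lambda}
\tau\dot\Lambda=\frac{\tau S}{k_d}-\Big(\frac1{k_d}+\frac1{k_{DT}}\Big)\Lambda-\Gamma+O(|d|),\qquad
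\Gamma:=\frac\ell{k_d}-c_0\Big(\tau R-\frac a{k_\alpha}\Big).
\end{equation}

\begin{lemma}[Fuelling loop]\label{lem:fuel}
We have $n+m\le C\rho(k)^2$ for all $t\ge0$. Moreover, given $N,\eta>0$, if $|d|$ is small enough, then at all times at which $k$ is large enough and $\rho(k)\le N$,
\begin{align}
v\ge w+\eta\quad&\Longrightarrow\quad S_0=0,\label{eq:off}\\
w\ge\eta\ \text{ and }\ v\le w-\eta\quad&\Longrightarrow\quad S_0\ge\min\{S_{\max},k\eta/2\}.\label{eq:on}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1 (the filter).} Let $k=k(t)$ be large, $\rho=\rho(k)$ and $J:=[t-k^{-3/2},t]$. Note that $t\ge k-k(0)$. Since $S\le Ck\ln k$ on $J$, we have $\int_JS=o(1)$ as $k\to\infty$. By \eqref{eq:crude} and \eqref{eq:h}, $|\dot w|$ and $|h|$ are bounded on $[0,t]$ by a power of $k$. The integral of the filter rate over $J$ is at least $\sqrt k/4$. Variation of constants therefore gives
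\begin{equation}\label{eq:mean}
h(t)=(\text{a weighted mean of $\dot w$ over $J$})+o(1).
\end{equation}

\emph{Step 2 (the bound).} Suppose $S_0(t)>0$, so that $n(t)<\rho$. By \eqref{eq:tau}, on $J$ we have $n\le2\rho$ and $\tau\le C\rho$. Also $m\ge m(t)-1$ there, so
\[
\dot n\ge c\,(m(t)-1)_+/\rho-C\rho\quad\text{on }J .
\]
If $m(t)\ge C_1\rho^2$ with $C_1$ large, then $w>0$ and $\dot w\le-2\rho$ on $J$. Now \eqref{eq:mean} gives $h(t)<-w(t)$, contradicting $S_0(t)>0$. Since $S_0$ is bounded for bounded $k$, we conclude that $S\le C$ whenever $m\ge C_1\rho(k)^2$.

Let $M$ be a constant with $M\ge C_1\rho(k(\cdot))^2$ on some interval, and put $Y_M:=n+2(m-M)_+$. Where $m>M$, use \eqref{eq:Y} with $S\le C$. Elsewhere use $\dot n\le(M/k_d-n/k_\alpha)/\tau+C$. In both cases $\dot Y_M\le-1$ whenever $Y_M\ge CM$.

Applied on $[0,t]$ with $M=C_1(\nl+\ln k)^2$, this gives $n+m\le C\ln^2k$ there. On $[t-k^{1/4},t]$ the target is at most $2\rho$, and $k^{1/4}$ exceeds $C\ln^2k$. A second application, with $M=4C_1\rho^2$, gives $n(t)+m(t)\le C\rho^2$. For bounded $k$ use \eqref{eq:crude}.

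\emph{Step 3 (the implications).} The state is now bounded on $J$, so by \eqref{eq:Lambda} $v$ varies by $o(1)$ on $J$. Thus
\[
\tfrac{\mathrm d}{\mathrm dt}(\rho(k)-n)=-v(t)+o(1)+O(|d|)\quad\text{on }J .
\]
In \eqref{eq:off} we may assume $w(t)>0$. Then $\rho(k)-n$ is decreasing on $J$, and hence positive on $J$. In \eqref{eq:on} it is positive on $J$ because $w(t)\ge\eta$. In both cases \eqref{eq:mean} gives $h(t)=-v(t)+o(1)+O(|d|)$. The claims follow from $w-h_-=\min\{w,w+h\}$.
\end{proof}

Write $y:=(a,n,E,\tau)$, and let $y_s(r)$ be its value at the steady state with density $r$ and energy $\bar E$. Both $F$ and $\Gamma$ are functions of $y$.

\begin{lemma}[High-gain limit]\label{lem:limit}
Let $S_{\max}=\infty$. Consider a sequence of solutions, indexed by $j$, with $|d^j|\to0$, and times $t_j$ with $k_j(t_j)\to\infty$ and $\rho(k_j(t_j))\to r<\infty$. Then a subsequence of $y_j(t_j+\cdot)$ converges locally uniformly on $(-\infty,0]$ to a bounded function $y$ with $n\ge r$. If
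\begin{equation}\label{eq:good}
\sup_{t\le0}F(y(t))<0\qquad\text{and}\qquad\Gamma(y(t))\ge0\ \text{ for all }t\le0,
\end{equation}
then $y\equiv y_s(r)$ and $\limsup_jP_j(t_j)\le P_s(r)$ along the subsequence.
\end{lemma}

\begin{proof}
We have $t_j\to\infty$; shift $t_j$ to $0$. On each compact interval, $k_j\to\infty$, $\rho(k_j)\to r$ and $\limsup_j(n_j+m_j)\le Cr^2$, with $C$ independent of the interval.

\emph{Step 1 (compactness).} Let $A,\eta>0$. Since $\dot e\ge F+d_4+ke_-$ and $|e|<\|\psi\|_\infty$,
\begin{equation}\label{eq:heat}
F_j+d_4^j\ge-A\ \text{ on }[t-\|\psi\|_\infty/\eta,\,t]\quad\Longrightarrow\quad k_j(t)\,e_j(t)_-\le A+\eta+o(1).
\end{equation}
Hence on compact intervals $(e_j)_-\to0$, the barrier $b(g_1)$ vanishes for large $j$, and $P_j$ is bounded. So the $y_j$ are equi-Lipschitz there. A subsequence converges to a bounded $y$ with $E\ge\bar E$.

\emph{Step 2 ($n\ge r$).} Take a compact interval on which $r-n\ge2\eta$. By \eqref{eq:on} and \eqref{eq:Lambda}, the bounded function $v_j-w_j$ has derivative at least $ck_j\eta-C$ wherever it is below $-\eta$. So $v_j\ge w_j-\eta$ outside an initial piece of vanishing length. It follows that $\dot n\ge r-n$ wherever $n<r$. A positive value of $r-n$ would then grow exponentially in backward time. Hence $n\ge r$, and $w_j\to0$.

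\emph{Step 3 ($E\equiv\bar E$ and $n\equiv r$).} Assume \eqref{eq:good}. Where $E>\bar E$ we have $\dot E=F\le-c$. Boundedness in backward time forces $E\equiv\bar E$. All barriers now vanish on compact intervals for large $j$.

By \eqref{eq:off}, \eqref{eq:Lambda} and $\Gamma\ge0$, we have $\dot\Lambda_j\le-c\eta$ wherever $\Lambda_j\ge\eta$, for large $j$. The $\Lambda_j$ are bounded and the interval may begin arbitrarily early. So $\limsup_j\Lambda_j\le0$ locally uniformly, and $n$ is nonincreasing.

Suppose $n(t_0)>r$. On every compact subinterval of $(-\infty,t_0]$ we then have $S_j=0$ for large $j$, and so
\[
\tfrac{\mathrm d}{\mathrm dt}(n_j+m_j)=-\ell_j/\tau_j+o(1)\le-c .
\]
This contradicts the bound on $n_j+m_j$. Hence $n\equiv r$.

\emph{Step 4 (internal state).} The only solution of $\dot z=\kappa(q(r)-z)$ which is bounded on $(-\infty,0]$ is constant, so $\tau\equiv\tau_s(r)$. By Lemma~\ref{lem:shape}(i), the right-hand side of the ash equation has slope at most $-1/(k_\alpha\tau_s)$ in $a$. Hence $a\equiv a_s(r)$ as well. Finally $F\equiv-P_s(r)<0$, and \eqref{eq:heat} gives the bound on $P_j$.
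\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:plant} hold and apply \eqref{eq:ctrl} to \eqref{eq:model}.
\begin{enumerate}
\item[(i)] For all admissible initial values and all disturbances of Section~2.2, the solution is global, and for all $t\ge0$
\[
S(t)\ge0,\qquad P(t)\ge0,\qquad|E(t)-\bar E|<\psi(t),\qquad n(t)>n_{\min}.
\]
\item[(ii)] Let $S_{\max}=\infty$ and $p>p_*$. For every compact set of admissible initial values there is $\delta>0$ such that, for $|d|\le\delta$, all signals are bounded, $\sup_t|E(t)-\bar E|/\psi(t)<1$, and $\limsup_{t\to\infty}P(t)\le p$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:inv}, it remains to show that $k$ is bounded in (ii).

\emph{Step 1 (a branch with positive heating).} Choose $p'\in(p_*,p)$, and let $n_*\ge\nl$ be the largest density with $P_s(n_*)=p'$. Then $P_s\ge p'$ on $[n_*,\infty)$. By \eqref{eq:tau} and Lemma~\ref{lem:shape}(iv), along all solutions under consideration
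\[
F\le C-cn^{3/2},\qquad\Gamma\ge n/(k_dk_\alpha)-Cn^\vartheta .
\]
Fix $N>n_*$ such that these bounds give $F\le-1$ and $\Gamma\ge0$ for $n\ge N$. At $y_s(r)$ we have $F=-P_s(r)$ and $\Gamma=\ell/k_d>0$. Fix $\varepsilon>0$ such that $F\le-p'/2$ and $\Gamma\ge0$ within distance $\varepsilon$ of $y_s([n_*,N])$.

\emph{Step 2 (a downward sweep).} Suppose that the claim fails. Then there are solutions with $|d^j|\to0$ and $k_j$ unbounded. Choose $K_j<K_j'$ with $K_j\to\infty$, $\rho(K_j)=N$, $\rho(K'_j)=n_*$ and $n_*\le\rho\le N$ in between. Let $s_j<s_j'$ be the first times at which $k_j$ takes these two values. Let $t_j$ be the first time in $[s_j,s_j']$ at which
\[
\big|y_j(t)-y_s\big(\rho(k_j(t))\big)\big|\ge\varepsilon,
\]
and put $t_j:=s_j'$ if there is none. Pass to a subsequence along which $\rho(k_j(t_j))\to r$, the limit $y$ of Lemma~\ref{lem:limit} exists, and $t_j-s_j$ is bounded or tends to infinity.

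\emph{Step 3 (the sweep cannot be completed).} If $t_j-s_j$ is bounded, then $r=N$, so $n\ge N$ along $y$. If $t_j-s_j\to\infty$, then $|y-y_s(r)|\le\varepsilon$ on $(-\infty,0]$. In both cases Step~1 gives \eqref{eq:good}, so $y_j(t_j)\to y_s(r)$.

Therefore $t_j=s_j'$ for large $j$, $r=n_*$, and $\limsup_jP_j(s_j')\le p'<p$. For large $j$, $k_j$ is then constant near $s_j'$. This contradicts the choice of $s_j'$ as a first time.
\end{proof}

\begin{remark}\label{rem:gain}
In the funnel, $\Prad\ge c_{\mathrm{rad}}:=A_bn_{\min}^{3/2}\big((\bar E-\|\psi\|_\infty)/3\big)^{1/2}$. For the undisturbed plant in (ii), the energy balance shows that the long-run mean of $Q_\alpha R$ is at least $c_{\mathrm{rad}}-p$. If $p_*=0$, every prescribed fusion gain is thus attained by taking $p$ small. No open-loop stability of the steady states is needed.
\end{remark}

\subsection{Amplitude, rate and density limits}

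Theorem~\ref{thm:main} allows large transient inputs and densities. An upper density limit cannot hold for all initial states, since a large neutral inventory $m(0)$ cannot be withdrawn. For a prepared start, the same controller respects all limits.

\begin{theorem}\label{thm:limits}
Let $I\subset[\nl,\infty)$ be a compact interval with end points $n_0\ne n_1$. Suppose that
\[
0<P_s<P_{\max}\ \text{ and }\ S_s<S_{\max}<\infty\ \text{ on }I,\qquad P_s(n_1)<p .
\]
For every $\varepsilon>0$ there are $k_0,\delta>0$ with the following property. Assume that
\begin{enumerate}
\item[(a)] $|d|\le\delta$, and $d_4$ is Lipschitz with constant $\delta$;
\item[(b)] $|x(0)-x_s(n_0)|\le\delta$, $h(0)=0$ and $\dot E(0)=0$;
\item[(c)] $k(0)\ge k_0$, and $\rho$ runs from $n_0$ to $n_1$ within $I$ as $k$ increases from $k(0)$.
\end{enumerate}
Then $\limsup_{t\to\infty}P(t)\le p$, and at all times
\[
|E-\bar E|<\varepsilon,\quad\operatorname{dist}(n,I)<\varepsilon,\quad0\le S\le S_{\max},\quad0\le P\le P_{\max},\quad|\dot P|\le\varepsilon .
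\]
\end{theorem}

Condition (c) holds for arbitrarily large $k(0)$, for either order of $n_0$ and $n_1$. The condition $\dot E(0)=0$ is met with $E(0)=\bar E-O(1/k(0))$.

\begin{proof}
It suffices to treat small $\varepsilon$, and to prove the claim for large $j$ along any sequence with $k_j(0)\to\infty$ and $\delta_j\to0$. Let $\omega_j\le\infty$ be the first time at which $|x_j-x_s(\rho(k_j))|=\varepsilon$ or $\rho(k_j)=n_1$. Up to $\omega_j$ the barriers vanish and $S_j\le S_{\max}$. The signal $h_j$ is bounded by \eqref{eq:h}, and $P_j$ is bounded because $\dot P\le k(C-P)+C$. The proof of \eqref{eq:off} and \eqref{eq:on} therefore applies for $t\ge k_j(0)^{-3/2}$.

\emph{Step 1 (state).} Take any finite $t_j\le\omega_j$, extend $x_j$ to negative times by its initial value, and shift $t_j$ to $0$. Along a subsequence, $\rho(k_j(t_j))\to r$, the states converge locally uniformly on $(-\infty,0]$ to some $x$ with $|x-x_s(r)|\le\varepsilon$, and $S_j$ converges weakly-$*$ to some $S$. On any part coming from the extension, $x=x_s(r)$. As in Lemma~\ref{lem:limit}, $E\equiv\bar E$.

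For $\varsigma:=\dot n+n-r$, equation \eqref{eq:Lambda} gives, where $\varsigma\ne0$,
\[
\dot\varsigma=\frac{S-S_s(r)}{k_d\tau_s(r)}+O(\varepsilon).
\]
Where $\varsigma>0$, we have $S=0$ by \eqref{eq:off} and because $S_0=0$ for $w=0$. So $\dot\varsigma\le-c$ there. Boundedness in backward time gives $\varsigma\le0$, and then $n\le r$.

Where $\varsigma<0$ and $n<r$, \eqref{eq:on} gives $S=S_{\max}$, so $\dot\varsigma\ge c$. Times with $\varsigma<0$ and $n=r$ are isolated. Hence $\varsigma\equiv0$ and $n\equiv r$. Step~4 of Lemma~\ref{lem:limit} and $\Lambda\equiv0$ yield $x\equiv x_s(r)$. Since the $t_j$ were arbitrary, $x_j-x_s(\rho(k_j))\to0$ uniformly up to $\omega_j$.

\emph{Step 2 (heating).} Put $\Phi:=F+d_4$ and $u:=k\dot e$. By (b), $u(0)=0$ and $e(0)<0$. As long as $e<0$ we have $P=-ke$, and by Step~1 and (a)
\[
\dot u=k(\dot\Phi-\dot ke-u)+\dot ku/k,\qquad|\dot\Phi|\le o(1)+C|u|/k .
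\]
So $u=o(1)$ uniformly. Then $P=u/k-\Phi=P_s(\rho(k))+o(1)$ is bounded away from zero, and $e$ stays negative. Moreover $P<P_{\max}$ and $\dot P=-u-\dot ke=o(1)$.

If $\omega_j$ were finite for large $j$, then $\rho(k_j(\omega_j))=n_1$ and $P_j(\omega_j)<p$. So $k_j$ would be constant near $\omega_j$, a contradiction. Thus $\omega_j=\infty$ and $k_j$ is bounded, and Lemma~\ref{lem:inv} completes the proof.
\end{proof}

\section{Necessary conditions}

In this section the plant is undisturbed. A \emph{trajectory} is a global solution of \eqref{eq:model} in $\mathcal X$ for arbitrary locally integrable inputs $S,P\ge0$. This covers every controller, including those which know the model and the state.

\subsection{A planar lemma}

We shall construct a function of two state variables which increases whenever too little heating is supplied. The construction rests on the classical fact that a line field in the plane has an integrating factor.

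\begin{lemma}\label{lem:planar}
Let $\cK$ be a compact metric space, and let $\pi$ and $f=(f_1,f_2)$ be continuous maps $\cK\to\R^2$. Suppose that for each $\zeta\in\pi(\cK)$ there is $\mu\in\R$ with $f_1>\mu f_2$ on $\pi^{-1}(\zeta)$. Then there is a smooth, compactly supported $V:\R^2\to\R$ with $\nabla V(\pi)\cdot f>0$ on $\cK$.
\end{lemma}

\begin{proof}
By compactness, each $\mu$ remains valid over a neighbourhood of $\zeta$. The valid values at a point form a convex set. A partition of unity thus gives a smooth, compactly supported function $\mu$ with $f_1>\mu(\pi)f_2$ on $\cK$.

Let $V(\zeta)$ be the value at $\zeta_2=0$ of the solution of $\mathrm d\zeta_1/\mathrm d\zeta_2=\mu$ through $\zeta$. Then $\partial_1V>0$ and $\partial_2V=-\mu\,\partial_1V$. Hence $\nabla V\cdot f=\partial_1V\,(f_1-\mu f_2)>0$. Finally, cut $V$ off outside a neighbourhood of $\pi(\cK)$.
\end{proof}

We also use the following elementary fact. If $\varphi$ and $G$ are continuous on a compact set and $\varphi>0$ wherever $G\le0$, then
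\begin{equation}\label{eq:elem}
\varphi\ge c-CG_+\quad\text{for some }c,C>0 .
\end{equation}

\subsection{Narrow funnels}

\begin{theorem}\label{thm:narrow}
Let Assumption~\ref{ass:plant} hold, let $I$ be $[\nl,\nh]$ or $[\nl,\infty)$, and let $p\ge0$ satisfy
\begin{equation}\label{eq:below}
p<P_s(n)\quad\text{and}\quad p<\max\{\bar E/\tau_s(n),-\Pi(0,n)\}\qquad\text{for all }n\in I .
\end{equation}
Then there are $\psi_0,c_*>0$ such that every trajectory with $n(t)\in I$ and $|E(t)-\bar E|\le\psi_0$ for all $t\ge0$ satisfies $\av(P-p)_+\ge c_*$.
\end{theorem}

\begin{proof}
Constants below do not depend on the trajectory or on the small number $\psi_0$. By \eqref{eq:z}, after a time shift we may assume $z\ge z_0:=q(\nl)/2$. Evaluate $R,\Prad,\Pi,q$ at $E=\bar E$, and put
\[
L:=\frac{\bar E}\tau-p,\qquad G:=L-\Pi(a,n),\qquad f:=\Big(R-\frac a{k_\alpha\tau},\ \kappa\,(q(n)-z)\Big).
\]
Choose $N\ge\nl$ such that $G\ge cn^{3/2}$ for $n\ge N$, and let $z_1:=q(N)+2$. The set
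\[
\cK:=\{(a,n,z)\mid n\in I,\ 0\le2a\le n,\ z_0\le z\le z_1,\ G\le0\}
\]
is compact. Let $\pi(a,n,z):=(a,z)$.

\emph{Step 1 (separation).} Fix $(a,z)\in\pi(\cK)$, and let $U$ be the compact set of $n$ with $(a,n,z)\in\cK$. Define $n_0$ by $q(n_0)=z$, so that $\tau=\tau_s(n_0)$.

If $U$ lies strictly on one side of $n_0$, then $f_2$ has a fixed sign on $U$, and a suitable $\mu$ exists. This happens in each of the following cases.
\begin{itemize}
\item $n_0\notin I$.
\item $n_0\in I$ and $L\le0$. For $n\ge n_0$ in $I$ we then have $\bar E/\tau_s(n)\le p$, so \eqref{eq:below} gives $\Pi(a,n)\le\Pi(0,n)<-p<L$.
\item $L>0$ and $n_0\notin U$. Here $U$ is defined by $\ln(Q_\alpha R)\ge\ln(L+\Prad)$. By Lemma~\ref{lem:shape}(iii) the left side is concave and the right side convex in $\chi$, so $U$ is an interval.
\end{itemize}

It remains to treat $L>0$ and $n_0\in U$. With $a_s=a_s(n_0)$, condition \eqref{eq:below} gives
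\[
\Pi(a_s,n_0)=\bar E/\tau-P_s(n_0)<L\le\Pi(a,n_0).
\]
Hence $a<a_s$. By the ash balance and Lemma~\ref{lem:shape}(i),
\begin{equation}\label{eq:ash}
\frac{Q_\alpha a}{k_\alpha\tau}=\frac a{a_s}\big(\Pi(a_s,n_0)+\Prad(a_s,n_0)\big)<L+\Prad(a,n_0).
\end{equation}
By Lemma~\ref{lem:shape}(ii) and $\alpha_n<1$, $\Prad(a,\cdot)$ is a convex function of $q$. Denote its slope at $q=z$ by $Q_\alpha\kappa\mu$. For $n\in U$ we get
\[
Q_\alpha R(a,n)\ge L+\Prad(a,n)\ge L+\Prad(a,n_0)+Q_\alpha\mu f_2 .
\]
Subtracting \eqref{eq:ash} gives $f_1>\mu f_2$.

\emph{Step 2 (a monotone function).} Let $V$ be given by Lemma~\ref{lem:planar}. Choose a smooth $\phi\ge0$ with $0\le\phi'\le1$, $\phi'(z)=0$ for $z\le z_1-1$ and $\phi'(z)=1$ for $z\ge z_1$. Put $W:=V-C_2\phi(z)$, which is bounded above.

For $n\le N$ we have $-\phi'f_2\ge0$, and $-\phi'f_2\ge2\kappa$ if also $z\ge z_1$. For large $C_2$, therefore, $\nabla W\cdot f\ge1$ on $\{n\le N,\ z\ge z_1\}$. On $\{n\le N,\ z\le z_1\}$ we apply \eqref{eq:elem}. For $n\ge N$ we have $\nabla W\cdot f\ge-Cn^{\alpha_n}$ and $G\ge cn^{3/2}$. Together these give $\nabla W\cdot f\ge c-CG_+$ everywhere.

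Replacing $\bar E$ by $E(t)$ changes $f$ by $O(\psi_0(1+G_+))$. For small $\psi_0$ we obtain $\dot W\ge c-CG_+$ along the trajectory, and hence
\begin{equation}\label{eq:Glow}
\liminf_{t\to\infty}\frac1t\int_0^tG_+\ge c_1>0 .
\end{equation}

\emph{Step 3 (energy balance).} We may assume $\av(P-p)_+\le1$. Since $cn^{3/2}\le C+P-\dot E$, we have $\int_0^tn^{3/2}\le Ct$ for large $t$. In particular, there are arbitrarily large $t$ with $n(t)\le C$.

From $|\partial_aG|+|\partial_nG|\le Cn^{1/2}$, $|\dot a|\le Cn$ and \eqref{eq:z} we get
\[
|\dot G|\le C\big(|\tfrac{\mathrm d}{\mathrm dt}n^{3/2}|+n^{3/2}\big).
\]
Because $m\ge0$, we also have $\frac{\mathrm d}{\mathrm dt}n^{3/2}\ge-Cn^{3/2}$. Hence $\int_0^t|\dot G|\le Ct$ at the times just chosen.

Divide $[0,t]$ into intervals $J$ of length between $\sqrt{\psi_0}$ and $2\sqrt{\psi_0}$. Since $G=P-p-\dot E+O(\psi_0n^{3/2})$,
\[
\int_JG_+\le\Big(\int_JG\Big)_++|J|\int_J|\dot G|
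\le\int_J(P-p)_++2\psi_0+C\psi_0\int_Jn^{3/2}+2\sqrt{\psi_0}\int_J|\dot G| .
\]
Summing and using \eqref{eq:Glow} gives $\av(P-p)_+\ge c_1-C\sqrt{\psi_0}$. Now take $\psi_0$ small.
\end{proof}

\begin{corollary}\label{cor:iff}
Let Assumption~\ref{ass:plant} hold, let the plant be undisturbed, and let $0\le p_0<p_b$. The following are equivalent.
\begin{enumerate}
\item[(a)] There is a steady state with energy $\bar E$, density $n\ge\nl$ and heating power in $[0,p_0]$.
\item[(b)] For every $\varepsilon>0$ there is a trajectory with $n\ge\nl-\varepsilon$, $|E-\bar E|\le\varepsilon$ and $\av(P-p_0)_+\le\varepsilon$.
\item[(c)] For every $p>p_0$, every $\psi$, every $n_{\min}\in(0,\nl)$ and every admissible initial value, the controller \eqref{eq:ctrl} with $S_{\max}=\infty$ achieves the objectives of Section~1.2.
\end{enumerate}
The value $p_0=0$ is always allowed, and (a) then says that an ignited steady state exists.
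\end{corollary}

\begin{proof}
Statement (a) means $p_*\le p_0$, so it implies (c) by Theorem~\ref{thm:main}. Clearly (c) implies (b). If (a) fails, then \eqref{eq:below} holds for $p_0$ on $[\nl,\infty)$. By continuity it holds on $[\nl-\varepsilon_0,\infty)$ for some $\varepsilon_0>0$. Theorem~\ref{thm:narrow}, applied to this interval, excludes (b).
\end{proof}

\subsection{Wide bands}

We say that \emph{Lawson's criterion holds at $(n,E)$} if the balances
\[
a=k_\alpha\tau R(a,n,E),\qquad\tau\,\Pi(a,n,E)=E
\]
have a solution with $0\le2a\le n$ and $0<\tau\le\tau_s(n,E)$. In words, the available confinement time is at least one at which the plasma ignites.

\begin{theorem}\label{thm:wide}
Let Assumption~\ref{ass:plant} hold, and let Lawson's criterion fail at every point of a compact box $\mathcal B\subset(0,\infty)^2$. Then there are $T_0,c_*>0$ such that, for $T_c\le T_0$, every trajectory with $(n,E)\in\mathcal B$ for all $t\ge0$ satisfies $\av P\ge c_*$.
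\end{theorem}

\begin{proof}
By \eqref{eq:z}, $z$ eventually lies in $Z:=[\frac12\min_{\mathcal B}q,\,2\max_{\mathcal B}q]$. Let $\cK$ be the set of $(a,n,E,z)$ with $(n,E)\in\mathcal B$, $0\le2a\le n$, $z\in Z$ and $z\le q(n,E)$. Put $\pi:=(-E,a)$ and $f:=(-F,\ R-a/(k_\alpha\tau))$.

\emph{Step 1 (separation).} Fix $(a,E)$. We claim that the convex hull of the vectors $\tau f=(E-\tau\Pi,\ \tau R-a/k_\alpha)$ over this fibre misses the ray $(-\infty,0]\times\{0\}$. Otherwise there are finitely many points of the fibre and convex weights $\lambda_i$ with
\[
\sum\lambda_i\tau_iR_i=a/k_\alpha,\qquad\sum\lambda_i\tau_i\Pi_i\ge E .
\]
In particular $a>0$. The numbers $\omega_i:=k_\alpha\lambda_i\tau_iR_i/a$ sum to one. Using only the indices with $\omega_i>0$, let $n$ correspond to $\chi=\sum\omega_i\chi_i$. Then $(n,E)\in\mathcal B$. At this point, Lemma~\ref{lem:shape}(iii) and Jensen's inequality give
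\begin{gather*}
\ln(\tau_sR)\ge\sum\omega_i\ln(\tau_iR_i)\ge-\ln\sum\frac{\omega_i}{\tau_iR_i}\ge\ln\frac a{k_\alpha},\\
\frac{\Prad}R\le\sum\omega_i\frac{P_{\mathrm{rad},i}}{R_i}\le\frac{k_\alpha}a\sum\lambda_i\tau_iP_{\mathrm{rad},i}.
\end{gather*}
So $\tau:=a/(k_\alpha R)$ satisfies the ash balance, $\tau\le\tau_s$ and $\tau\Pi\ge E$. Now decrease $\tau$ to $0$ while solving the ash balance for $a$. Then $\tau\Pi$ varies continuously and tends to $0$, so it equals $E$ on the way. This is Lawson's criterion at $(n,E)$, a contradiction.

By strict separation there are $\beta_1\ge0$ and $\beta_2$ with $\beta_1f_1+\beta_2f_2>0$ on the fibre. By compactness we may take $\beta_1>0$. Thus Lemma~\ref{lem:planar} applies.

\emph{Step 2 (averaging).} With the resulting $V$ and \eqref{eq:elem}, for large $t$,
\[
\tfrac{\mathrm d}{\mathrm dt}V(-E,a)\ge c-C(z-q)_+-CP .
\]
The signals $n,E$ are bounded, and their derivatives are bounded below because $m,P\ge0$. Hence $\av|\dot q|\le C$. None of these constants depends on $T_c$. From $\frac{\mathrm d}{\mathrm dt}|z-q|\le-\kappa|z-q|+|\dot q|$ we get $\av|z-q|\le CT_c$. As $V$ is bounded, $\av P\ge c-CT_c$.
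\end{proof}

\subsection{Ignition without a steady state}

Theorem~\ref{thm:narrow} needs a narrow funnel, and Theorem~\ref{thm:wide} a short lag. One cannot drop both restrictions.

\begin{proposition}\label{prop:example}
For all $T_c>0$ and $\psi_0>0$ there is a plant satisfying Assumption~\ref{ass:plant} for which Lawson's criterion fails at every $(n,E)$, but which has a periodic trajectory with $P\equiv0$, $S>0$ and $|E-\bar E|<\psi_0$.
\end{proposition}

\begin{proof}
Take $\alpha_P=\frac35$, $\alpha_n=\frac15$ and $\sv$ proportional to $T^{5/2}$. Then
\[
Q_\alpha R=H\,\phi(a/n)\,E/\tau_s,\qquad\phi(u):=(1-2u)^2(1-u/2)^{-5/2},
\]
where $H>0$ can be set freely through the prefactor of $\sv$. Since $\phi\le1$ on $[0,\frac12]$, Lawson's criterion fails everywhere if $H<1$.

Prescribe $q(t)=1+\varepsilon\sin t$ by setting $n=(q(t)E^{3/5}/c_\tau)^5$. Let $z(t)$ be the periodic solution of \eqref{eq:z}. It is an exponentially weighted mean of past values of $q$, so Jensen's inequality gives
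\[
H_0:=\int_0^{2\pi}z^{-5/2}\Big/\int_0^{2\pi}q^{-5/2}<1 .
\]
With $P=0$, the energy and ash equations become
\[
\frac{\dot E}E=\frac{H\phi(a/n)}{q^{5/2}}-\frac1{z^{5/2}}-\frac{\Prad}E,\qquad
\dot a=-\frac a{k_\alpha z^{5/2}}+\frac{H\phi(a/n)E}{Q_\alpha\,q^{5/2}} .
\]
Let $E(0)=\bar E$. For $Q_\alpha^{-1}=A_b=0$, $H=H_0$ and $a(0)=0$, the solution is $2\pi$-periodic. At this point the map
\[
(H,a(0))\mapsto\big(\ln(E(2\pi)/\bar E),\ a(2\pi)-a(0)\big)
\]
has a triangular derivative with nonzero diagonal. By the implicit function theorem there is a periodic solution with $H<1$ for all small positive $Q_\alpha^{-1}$ and $A_b$. Its ash density is positive, being periodic with a positive source.

Finally, put $m:=k_d(\ell+\tau\dot n)$ and $S:=\dot m+m/(k_d\tau)$. Take first $\varepsilon$ and then $Q_\alpha^{-1},A_b$ small. Then $(a,n,E,\tau)$ is $\mathcal C^2$-close to a constant with $a=0$. Hence $2a<n$, $m>0$, $S>0$ and $|E-\bar E|<\psi_0$.
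\end{proof}

This example has a power-law reactivity and little ash and radiation. It makes no claim about ITER.

\section{Conclusions}

For narrow funnels and power levels below $p_b$, the steady states decide how much heating the burn model needs, and a controller with two states and no plant parameter gets arbitrarily close to that amount (Corollary~\ref{cor:iff}). If an ignited steady state exists, the fusion gain can therefore be made as large as desired while the energy stays in its prescribed funnel.

The results have limits. The controller attains every level $p>p_*$, but we do not show that it attains $p_*$ itself. The heating bound is proved only for small disturbances and comes with no convergence time. If $p$ is chosen too small, the gain and the density sweep may grow without bound. Upper limits on inputs and density are guaranteed only under the hypotheses of Theorem~\ref{thm:limits}, and measurement errors are not treated. It remains open whether the effect in Proposition~\ref{prop:example} occurs for the actual D--T reactivity and realistic scaling exponents.

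\end{document}
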